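# Differentiability and existence theorems for problems of Bolza with Brownian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem of Bolza satisfying Rockafellar's growth condition $(C_0)$ is perturbed by a random linear functional, in which the velocity is paired with a Brownian path. If the problem is convex and feasible, then almost surely it is either unbounded below or has a unique optimal arc, to which all minimizing sequences converge in norm. Dually, the perturbation function of a convex problem satisfying $(D_0)$ is Fréchet differentiable at almost every point where it is finite. For coercive nonconvex problems whose Lagrangians have a given concave modulus of continuity in the state, an integral test on the modulus is necessary and sufficient for almost sure existence throughout the class. The modulus $\sqrt{r\log\log(1/r)}$ fails the test, and every modulus of smaller order passes it.

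## Introduction

Rockafellar [14] associates with a convex problem of Bolza a convex function $\varphi_{l,L}$, which gives the optimal value after the state has been displaced by a bounded measurable function. Under his condition $(D_0)$, Theorem 4 of [14] identifies Gâteaux differentiability of $\varphi_{l,L}$ with uniqueness of the dual optimal arc, and Fréchet differentiability with norm convergence of all dual minimizing sequences. The second property is much the stronger, since it excludes rapid oscillation of the velocities. We ask whether it holds almost everywhere when the displacement is distributed according to Wiener measure.

Theorem 1 shows that it does. The problem whose minimizing sequences are in question may have arbitrary convex state constraints and measurable dependence on time, and it need satisfy no constraint qualification.

Oscillation is also what prevents existence in nonconvex problems, so the same question can be put for them. Theorem 2 determines exactly which moduli of continuity in the state allow a Brownian perturbation to take the place of Tonelli's convexity hypothesis.

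The closest earlier results concern Baire category. Stegall's principle [15] gives a residual set of good linear perturbations when the level sets are weakly relatively compact. Ioffe and Zaslavski [10], [16] prove generic well-posedness of nonconvex variational problems, and refinements in terms of porosity are surveyed in [8]. Such results say nothing about Wiener measure, which is carried by a meager set. There are almost everywhere theorems in finite dimensions [9], but no general principle extends them to infinite dimensions. Indeed, an equivalent norm on Hilbert space can be Fréchet differentiable only on a Gaussian null set [12]. In §5 we show directly that convexity and weak compactness do not suffice for Theorem 1. Deterministic existence theorems without convexity, such as [5], require special structure, for instance concavity in the state.

Our method is to compare two estimates for second differences of the optimal value. An oscillating minimizing sequence can be rearranged on short intervals so as to profit from the noise, and this makes the differences large. Symmetries of Wiener measure make them small. The idea resembles the argument of Imry and Ma [7] and Aizenman and Wehr [1] that a random field destroys the coexistence of phases. The conclusion is a variational counterpart of regularization by noise for differential equations [6]. No results from those theories are used.

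## 1. Statement of the main theorems

We take the time interval to be $[0,1]$. Let $A_n^1$ be the space of absolutely continuous arcs in $R^n$, with norm $\|x\|=|x(0)|+\int_0^1|\dot x|\,dt$. Let

$$\Phi(x)=l(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt,\tag{1.1}$$

where $l$ and $L$ have values in $R\cup\{+\infty\}$. The following conditions are assumed unless the contrary is stated.

**(A′)** The functions $l$ and $L(t,\cdot,\cdot)$ are lower semicontinuous and not identically $+\infty$.

**(B)** $L$ is measurable for the product of the Lebesgue $\sigma$-field in $t$ and the Borel $\sigma$-field in $(x,v)$.

**(C₀)** For each $p\in R^n$ there are summable functions $s$ and $\alpha$ with $L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p\rangle-\alpha(t)$.

**(F)** $\Phi$ is not identically $+\infty$.

The problem is *convex* if $l$ and $L(t,\cdot,\cdot)$ are convex. It is then a convex problem of Bolza in the sense of [14].

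The dual space $A_n^{1*}$ consists of the pairs $z=(b,q)\in R^n\times L_n^\infty$, with norm $\max\{|b|,\|q\|_\infty\}$ and pairing

$$\langle z,x\rangle=\langle b,x(0)\rangle+\int_0^1\langle q,\dot x\rangle\,dt.$$

We put

$$\Phi_z(x)=\Phi(x)-\langle z,x\rangle,\qquad\psi(z)=-\inf\Phi_z.\tag{1.2}$$

We call $\Phi_z$ *well posed* if it has an optimal arc to which every minimizing sequence converges in the norm of $A^1_n$. We call it *coercive* if $\Phi_z(x)\ge\rho\|x\|-C$ for some constants $\rho>0$ and $C$. Coercivity is equivalent to $\psi$ being bounded above near $z$.

Let $X$ be the space of pairs $(b,q)$ with $q$ continuous and $q(0)=0$. It separates the points of $A_n^1$. Let $\mu$ be the product of standard Gaussian measure for $b$ and Wiener measure for $q$. "Almost every $z$" always refers to $\mu$. Up to endpoint terms, the perturbation in (1.2) is $\int\langle x,dq\rangle$, the potential of a white noise force.

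**Theorem 1.** *Let the problem be convex and satisfy* (A′), (B), (C₀) *and* (F). *Then for almost every $z\in X$, either $\Phi_z$ is unbounded below, or it is coercive and well posed.*

To state the dual form, recall from [14] the function

$$\varphi_{l,L}(a,y)=\inf_{x\in A^1_n}\Big\{l(x(0)+a,x(1))+\int_0^1L(t,x+y,\dot x)\,dt\Big\}$$

on $A_n^{1*}$, and the following condition.

**(D₀)** For each $x\in R^n$ there are summable functions $v$ and $\beta$ with $L(t,x,v(t))\le\beta(t)$.

The dual problem has the data $m(d_0,d_1)=l^*(d_0,-d_1)$ and $M(t,p,s)=L(t,\cdot,\cdot)^*(s,p)$. Its dual is the original problem, and $M$ satisfies (C₀) exactly when $L$ satisfies (D₀).

**Corollary.** *Consider a convex problem of Bolza in the sense of* [14] *which satisfies* (D₀), *but not necessarily* (C₀) *or* (F). *Then $\varphi_{l,L}$, as a function on all of $A_n^{1*}$, is Fréchet differentiable at almost every point of $X$ where it is finite.*

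We now drop convexity. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and nowhere else. Consider the following condition.

**(H$_\omega$)** For each $R$ there are a summable function $\kappa\ge0$ and a constant $c\ge0$ such that

$$L(t,x',v)\le L(t,x,v)+\omega(|x'-x|)\big(\kappa(t)+c|L(t,x,v)|\big)$$

whenever $|x|,|x'|\le R$ and $L(t,x,v)<+\infty$.

This permits endpoint constraints, and velocity constraints that do not depend on the state. It excludes state constraints.

**Theorem 2.** *Fix $n\ge1$ and a modulus $\omega$. The following statements are equivalent.*

(a) *For every $\lambda>0$,*

$$\int_0^1\exp\Big(-\lambda\frac{\omega(r)^2}{r}\Big)\frac{dr}{r}=+\infty.\tag{1.3}$$

(b) *In every problem satisfying* (A′), (B), (C₀), (F) *and* (H$_\omega$), *the functional $\Phi_z$ is well posed for almost every $z$ for which it is coercive.*

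(c) *In every such problem, $\Phi_z$ attains its infimum for almost every $z$ for which it is coercive.*

*Moreover, if* (a) *fails, then in the scalar problem*

$$L(t,x,v)=K\big[(v^2-1)^2+\omega(|x|)\big],\qquad x(0)=x(1)=0,\tag{1.4}$$

*the probability that $\Phi_z$ attains its infimum tends to $0$ as $K\to\infty$.*

Condition (a) holds if $\omega(r)=o\big(\sqrt{r\log\log(1/r)}\big)$ as $r\to0$. It fails if $\omega(r)=\sqrt{r\log\log(1/r)}$ for small $r$. Among the powers $r^\gamma$, $0<\gamma\le1$, it holds exactly for $\gamma\ge1/2$.

**Corollary.** *Fix both endpoints. Assume* (A′), (B), (F) *and* (H$_\omega$) *with $\omega(r)=\sqrt r$. Suppose that $L(t,x,v)\ge\vartheta(|v|)$, where $\vartheta$ is bounded below and $\vartheta(r)/r\to\infty$ as $r\to\infty$. Then for almost every Brownian path $q$, the problem of minimizing*

$$\int_0^1L(t,x,\dot x)\,dt+\int_0^1\langle x,dq\rangle$$

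*is well posed.*

Indeed, (C₀) holds, every $\Phi_z$ is coercive, and the endpoint terms are constant.

In §2 we reduce Theorem 1 and the sufficiency of (1.3) to the exclusion of oscillations. Lower bounds for second differences are derived in §3, and in §4 they are shown to hold only on null sets. The necessity of (1.3) and some examples occupy §5.

## 2. Compactness and Gâteaux differentiability

We shall use the fact that a Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for each Gaussian measure of full support [13]. The measure $\mu$ has full support in $X$.

**Proposition 1.** *$\Phi$ is bounded below on bounded sets. A bounded set on which $\Phi$ is bounded above is weakly relatively compact.*

*Proof.* Consider arcs with $\|x\|\le R$. By (A′), $l$ is bounded below on their endpoint pairs. Apply (C₀) with $p=0$, and with $p$ equal to $\pm\lambda$ times each coordinate vector. This gives summable functions $\gamma_0,\gamma_\lambda\ge0$ such that, for $|x|\le R$,

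$$L(t,x,v)+\gamma_0(t)\ge0,\qquad\lambda\max_i|v_i|\le L(t,x,v)+\gamma_\lambda(t).$$

The first assertion follows. If $\Phi$ is also bounded above, then for every measurable set $E$,

$$\lambda\int_E\max_i|\dot x_i|\,dt\le C+\int_E\gamma_\lambda\,dt,$$

where $C$ is independent of $x$, $E$ and $\lambda$. The derivatives are thus uniformly integrable, and the Dunford–Pettis theorem applies. ∎

For each integer $R$ exceeding the norm of some feasible arc, define

$$\psi_R(z)=\sup\{\langle z,x\rangle-\Phi(x):\|x\|\le R\},\qquad z\in X.\tag{2.1}$$

This function is finite, convex and Lipschitz with constant $R$. By Proposition 1, a maximizing sequence in (2.1) has a weak cluster point, and that point is a subgradient of $\psi_R$ at $z$. Hence, for almost every $z$, each $\psi_R$ has a Gâteaux derivative at $z$ which is represented by an arc in $A_n^1$.

If $\Phi_z$ is coercive, then $\Phi_{z'}$ is coercive uniformly for $z'$ near $z$. Therefore

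$$\psi=\psi_R\ \text{ on a neighborhood of $z$ in $X$, for some }R.\tag{2.2}$$

Call $z\in X$ *oscillatory* if $\Phi_z$ is coercive and has a weakly convergent minimizing sequence with no norm convergent subsequence.

**Proposition 2.** *For almost every $z$ such that $\Phi_z$ is coercive, either $\Phi_z$ is well posed or $z$ is oscillatory.*

*Proof.* By (2.2), we may suppose that $\psi|_X$ is Gâteaux differentiable at $z$. Minimizing sequences are weakly relatively compact, and their weak cluster points are subgradients of $\psi$ at $z$. Since $X$ separates arcs, all minimizing sequences converge weakly to the same arc. If $z$ is not oscillatory, they converge in norm. The limit is then optimal by (A′) and Fatou's lemma. ∎

For a convex problem satisfying (C₀), put $D=\operatorname{dom}\varphi_{m,M}$. We need three facts, which are the dual forms of Theorem 2 of [14] and its Corollaries 2 and 4. They hold for convex problems in the sense of [14], whether or not (F) is satisfied, and so does Proposition 3.

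(R1) The affine hull of $D$ is closed, $\operatorname{ri}D\ne\emptyset$, and $\varphi_{m,M}$ is continuous on $\operatorname{ri}D$ relative to that hull.

(R2) A continuous linear functional on $A_n^{1*}$ which is bounded above on $D$ is represented by an arc in $A_n^1$.

(R3) If (F) holds, $\varphi_{m,M}=\psi$ except possibly on the relative boundary of $D$. Otherwise $\varphi_{m,M}=-\infty$ on $\operatorname{ri}D$.

**Proposition 3.** *For a convex problem satisfying* (C₀), *the set $X\cap(\operatorname{cl}D\setminus\operatorname{int}D)$ is null. If $\operatorname{int}D\ne\emptyset$, then $\mu(X\cap\operatorname{int}D)>0$.*

*Proof.* Suppose first that $\operatorname{int}D=\emptyset$. By (R1) and (R2), there is an arc $x\ne0$ such that $\langle\cdot,x\rangle$ is constant on $\operatorname{cl}D$. This functional is a nondegenerate Gaussian variable on $X$, so $X\cap\operatorname{cl}D$ is null.

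Now let $\operatorname{int}D\neq\emptyset$. If this set missed $X$, separation and (R2) would give a nonzero arc annihilating $X$, which is impossible. Thus there is a point $z_0\in X\cap\operatorname{int}D$, and the second assertion follows. Let $g$ be the gauge of $D-z_0$. The Lipschitz function $\max\{g(z-z_0),1\}$ on $X$ fails to be Gâteaux differentiable at each boundary point of $D$ in $X$. These points therefore form a null set. ∎

## 3. Second differences at oscillatory perturbations

We identify a continuous function $\eta$ vanishing at $0$ with $(0,\eta)\in X$, and write

$$\Delta f(z;\eta)=\tfrac12\big[f(z+\eta)+f(z-\eta)\big]-f(z).$$

From now on $\varepsilon=2^{-k}$. For $t$ not a dyadic rational, $B_k(t)$ is the dyadic interval of length $\varepsilon$ containing $t$.

For a dyadic interval $I$, let $h_I$ be the continuous function which vanishes outside $I$ and whose derivative on the four quarters of $I$ is $|I|^{-1/2}$ times $+1,-1,-1,+1$. Then

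$$\int h_I\,dt=0,\qquad\int|h_I|\,dt=\tfrac18|I|^{3/2}.$$

The derivatives $\dot h_I$ are orthonormal, because $\dot h_I$ is the normalized difference of the Haar functions of the two halves of $I$.

Divide a dyadic interval $B$ into $2^n$ equal intervals $I$. Let $\mathcal H_B$ be the space of functions $\sum_Ih_Ic_I$ with $c_I\in R^n$. We give it the inner product $(\eta,\zeta)=\int\langle\dot\eta,\dot\zeta\rangle\,dt$, with norm $|\cdot|_{\mathcal H}$. These spaces are mutually orthogonal, and all have dimension $n2^n$. If $|B|=\varepsilon$, each $\eta\in\mathcal H_B$ vanishes outside $B$ and satisfies

$$\int\eta\,dt=0,\qquad\|\eta\|_\infty\le\varepsilon^{1/2}|\eta|_{\mathcal H}.\tag{3.1}$$

**Proposition 4.** *Let $u$ and $\sigma$ be summable functions with values in $R^n$ and $R^r$, where $r\le n$. Let $t$ be a nondyadic Lebesgue point of $u$ with $u(t)\ne0$. For all large $k$ there is a step function $\theta$, vanishing outside $B=B_k(t)$, such that $|\theta|\le1$, $\int\theta\sigma=0$, and the linear form*

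$$\eta\mapsto\int\theta\langle\eta,u\rangle$$

*on $\mathcal H_B$ has norm at least $c_n|u(t)|\varepsilon^{3/2}$. Here $c_n=2^{-3n/2}/16$.*

*Proof.* The $2^n$ vectors $\int(\operatorname{sgn}h_I)\sigma$ in $R^r$ are linearly dependent. Choose a dependence whose coefficients satisfy $|\tau_I|\le1$, with $\tau_J=1$ for some $J$. Put $\theta=\sum_I\tau_I\operatorname{sgn}h_I$. At the unit vector $h_Ju(t)/|u(t)|$, the linear form has the value

$$\tfrac18|J|^{3/2}|u(t)|+o(\varepsilon^{3/2}).$$

Since $|J|=2^{-n}\varepsilon$, the assertion follows. ∎

We recall the standard facts about Young measures [4]. If $x_j\to\bar x$ weakly in $A_n^1$, then $x_j\to\bar x$ uniformly. After passage to a subsequence, there is a measurable family of probability measures $\nu_t$ on $R^n$ with these properties.

(Y1) If $g(t,x,v)$ is measurable, lower semicontinuous in $(x,v)$, and bounded below by a summable function of $t$ for $x$ in each bounded set, then

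$$\liminf_j\int g(t,x_j,\dot x_j)\,dt\ge\iint g(t,\bar x(t),v)\,\nu_t(dv)\,dt.$$

(Y2) One has $\iint|v|\,\nu_t(dv)\,dt<\infty$, and $\nu_t$ has barycenter $\dot{\bar x}(t)$ almost everywhere. If almost every $\nu_t$ is a point mass, then $x_j\to\bar x$ in norm.

We also use Lyapunov's theorem in the following form [4].

(Y3) Let $\nu'_t$ be any measurable family of probability measures on $R^n$, for $t$ in an interval $J$. Given finitely many real functions $g_i(t,v)$ summable for $\nu_t'(dv)\,dt$, there is a measurable function $u$ such that

$$\int_Jg_i(t,u(t))\,dt=\int_J\int g_i(t,v)\,\nu'_t(dv)\,dt\quad\text{for all }i.$$

For the rest of this section, let $z=(b,q)$ be oscillatory. Take a sequence of feasible arcs $x_j$ as in the definition, with weak limit $\bar x$ and Young measure $\nu_t$. Put

$$L^0(t,v)=L(t,\bar x(t),v),\qquad\bar L(t)=\int L^0\,d\nu_t,\qquad\bar\Phi=l(\bar x(0),\bar x(1))+\int\bar L\,dt.$$

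By (A′) and (Y1),

$$\psi(z)\le\langle z,\bar x\rangle-\bar\Phi.\tag{3.2}$$

In particular, $l(\bar x(0),\bar x(1))$ is finite and $L^0$ is summable for $\nu_t(dv)\,dt$.

By (Y2), some coordinate $v_i$ is nonconstant under $\nu_t$ for a set of $t$ of positive measure. Define

$$\chi(t,v)=\tfrac12\Big(\tanh v_i-\int\tanh v_i'\,\nu_t(dv')\Big),\qquad w(t)=\int\chi v\,d\nu_t,\qquad w_0(t)=\int\chi L^0\,d\nu_t.$$

Then $|\chi|\le1$ and $\int\chi\,d\nu_t=0$, and the functions $w$ and $w_0$ are summable. The $i$th coordinate of $2w(t)$ is the covariance of $v_i$ and $\tanh v_i$. Hence $w\ne0$ on a set of positive measure.

For a measurable function $\theta$ with $|\theta|\le1$, the measures $\nu_t^\theta=(1+\theta(t)\chi)\nu_t$ are probability measures, and

$$\int v\,d\nu_t^\theta=\dot{\bar x}+\theta w,\qquad\int L^0\,d\nu_t^\theta=\bar L+\theta w_0.\tag{3.3}$$

We shall prove inequalities of the form

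$$\psi(z')\ge\langle z',\bar x\rangle-\bar\Phi+\int\theta\big(\langle q',w\rangle-w_0\big)\,dt-e,\qquad z'=(b',q')\in X,\tag{3.4}$$

with a small error $e$. Suppose (3.4) holds both for $(z+\eta,\theta)$ and for $(z-\eta,-\theta)$. Averaging the two inequalities and using (3.2), we obtain

$$\Delta\psi(z;\eta)\ge\int\theta\langle\eta,w\rangle\,dt-e.\tag{3.5}$$

In the convex case $L$ need not be continuous in the state, and even a small displacement of $\bar x$ can have infinite cost. We overcome this by moving inside a simplex whose vertices are feasible arcs. The device is related to the fixed simplex in Proposition 3 of [14].

**Proposition 5.** *Let the problem be convex and $z$ oscillatory. There is a positive integer $N$ with the following property. For all large $k$ there are a family $\mathcal F$ of at least $2^k/N$ dyadic intervals of length $\varepsilon$, and unit vectors $e_B\in\mathcal H_B$, such that*

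$$\Delta\psi(z;\zeta)\ge N^{-1}\varepsilon^{3/2}\sum_{B\in\mathcal F}|(e_B,\zeta_B)|-N\varepsilon\tag{3.6}$$

*whenever $\zeta=\sum_{|B|=\varepsilon}\zeta_B$, $\zeta_B\in\mathcal H_B$, and $\|\zeta\|_\infty\le1/N$.*

*Proof.* Put $d_j=x_j-\bar x$, and let $V(t)$ be the span of all the vectors $d_j(t)$. There are only countably many finite sets of indices. Hence there are a finite set $S$ and a set $E\subset\{w\ne0\}$ of positive measure such that $(d_j(t))_{j\in S}$ is a basis of $V(t)$ for $t\in E$. Shrinking $E$, we may place it in a compact interval on which these vectors are everywhere independent. On that interval, the orthogonal projection $P(t)$ onto the complement of their span is absolutely continuous.

For every $j$, the function $Pd_j$ vanishes on $E$. Thus $P\dot d_j=-\dot Pd_j$ almost everywhere on $E$, and so $\int_E|P\dot d_j|\,dt\to0$. By (Y1),

$$\int_E\int|P(t)(v-\dot{\bar x}(t))|\,\nu_t(dv)\,dt=0.$$

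Since $\int\chi\,d\nu_t=0$, it follows that $Pw=0$ almost everywhere on $E$. In particular, $S$ is not empty. Shrinking $E$ again, we can write

$$w(t)=\sum_{j\in S}\sigma_j(t)d_j(t),\qquad|\sigma(t)|\le\gamma\qquad(t\in E),$$

with $\sigma$ measurable and $\gamma$ constant. Set $\sigma=0$ outside $E$.

Let $\theta$ vanish outside $E$ and satisfy

$$|\theta|\le\tfrac12,\qquad\int_B\theta\sigma\,dt=0\quad\text{for every dyadic $B$ of length }\varepsilon.\tag{3.7}$$

Define

$$\lambda_j(t)=\gamma\varepsilon+\int_0^t\theta\sigma_j\,ds\quad(j\in S),\qquad\lambda_0=1-\sum_{j\in S}\lambda_j,\qquad y=\lambda_0\bar x+\sum_{j\in S}\lambda_jx_j.$$

For $j\in S$ we have $0\le\lambda_j\le2\gamma\varepsilon$ and $\lambda_j(0)=\lambda_j(1)$. For large $k$, $\lambda_0\ge1/2$. Differentiation gives

$$\dot y=\lambda_0\Big(\dot{\bar x}+\frac{\theta}{\lambda_0}w\Big)+\sum_{j\in S}\lambda_j\dot x_j.$$

Now use the convexity of $L(t,\cdot,\cdot)$, Jensen's inequality, and (3.3) with $\theta/\lambda_0$ in place of $\theta$. We find

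$$L(t,y,\dot y)\le\lambda_0\bar L+\theta w_0+\sum_{j\in S}\lambda_jL(t,x_j,\dot x_j).$$

The weights agree at the two endpoints, so the convexity of $l$ applies as well. Consequently

$$\Phi(y)\le\bar\Phi+\int\theta w_0\,dt+C\varepsilon,\qquad|y(0)-\bar x(0)|+\|\dot y-\dot{\bar x}-\theta w\|_1\le C\varepsilon,$$

where $C$ is independent of $k$ and $\theta$. This proves (3.4) for $\|z'-z\|\le1$, with $e=C'\varepsilon$. Since $-\theta$ also satisfies (3.7), we have (3.5) for $\|\eta\|_\infty\le1$.

Apply Proposition 4 to $u=w1_E$ and $\sigma$. There are $\delta>0$, an integer $k_0$, and a set $E'\subset E$ of outer measure at least $\delta$, such that at each $t\in E'$ one has $c_n|w(t)|\ge\delta$ and the conclusion of that proposition holds for all $k\ge k_0$. The family $\mathcal F=\{B_k(t):t\in E'\}$ has at least $\delta2^k$ members.

For $B\in\mathcal F$, let $\theta_B$ be the step function obtained, and let $e_B$ be the unit vector in the direction of the associated linear form. The function $\theta=\frac121_E\sum_{B\in\mathcal F}\pm\theta_B$ satisfies (3.7) for any choice of signs. Given $\zeta$, take the signs of $(e_B,\zeta_B)$. Then (3.5) yields

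$$\Delta\psi(z;\zeta)\ge\tfrac12\delta\varepsilon^{3/2}\sum_{B\in\mathcal F}|(e_B,\zeta_B)|-C'\varepsilon.$$

Thus (3.6) holds for every sufficiently large $N$. ∎

Under (H$_\omega$), a single interval can be altered at a cost that is local to it. Write

$$a_k=\varepsilon^{-1/2}\omega(\varepsilon).$$

**Proposition 6.** *Assume* (H$_\omega$), *and let $z$ be oscillatory. For each $t$ in a set of positive measure there is a positive integer $N$ such that, for all large $k$,*

$$\Delta\psi(z;\eta)\ge\varepsilon\,\omega(\varepsilon)\quad\text{for some }\eta\in\mathcal H_{B_k(t)}\text{ with }|\eta|_{\mathcal H}=Na_k.\tag{3.8}$$

*Proof.* Take $\kappa$ and $c$ from (H$_\omega$) for $R=\|\bar x\|+\|w\|_1+1$. The function

$$\beta(t)=\kappa(t)+2c\int|L^0|\,d\nu_t$$

is summable. Let $\theta$ vanish outside a dyadic interval $B$, with $|\theta|\le1$ and $\int\theta w=0$. The arc $y(t)=\bar x(t)+\int_0^t\theta w$ agrees with $\bar x$ outside the interior of $B$, and $|y-\bar x|\le\int_B|w|$.

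Apply (Y3) to $\nu^\theta_t$ on each dyadic interval of length $2^{-j}$. For the functions $g_i$ take the coordinates of $v$, the function $|v|$, the indicator of $\{L^0=+\infty\}$, and the functions $L^0$ and $|L^0|$, redefined as zero where they are infinite. The resulting velocities define an arc $y_j$ with $y_j(0)=y(0)$. It agrees with $y$ at the division points, and $L^0(t,\dot y_j)$ is finite almost everywhere.

On each interval $J$ of the division, $\int_J|\dot y_j|\,dt\le2\int_J\int|v|\,d\nu_t\,dt$. Hence $y_j\to y$ uniformly. For $z'\in X$ we also have $\langle z',y_j\rangle\to\langle z',y\rangle$, because $q'$ is uniformly continuous. By (H$_\omega$),

$$L(t,y_j,\dot y_j)\le L^0(t,\dot y_j)+\omega(|y_j-\bar x|)\big(\kappa+c|L^0(t,\dot y_j)|\big).$$

Integrating separately over $B$ and its complement, we obtain

$$\limsup_j\Phi(y_j)\le\bar\Phi+\int\theta w_0\,dt+e,\qquad e=\omega\Big(\int_B|w|\Big)\int_B\beta.$$

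This proves (3.4) for both $\theta$ and $-\theta$, and hence (3.5).

Let $t$ be a nondyadic Lebesgue point of both $w$ and $\beta$, with $w(t)\neq0$, and take $B=B_k(t)$. The concavity of $\omega$ gives $e\le C\varepsilon\omega(\varepsilon)$, with $C$ independent of $k$. Choose $\theta$ by Proposition 4, with $u=\sigma=w$. For a suitable $\eta\in\mathcal H_B$ of norm $Na_k$, inequality (3.5) gives

$$\Delta\psi(z;\eta)\ge\big(Nc_n|w(t)|-C\big)\varepsilon\omega(\varepsilon).$$

It remains to take $N$ large. ∎

## 4. Second differences at almost every perturbation

Throughout this section $f$ is one of the functions $\psi_R$, and $N$ is a positive integer. For $z=(b,q)$, put

$$\eta_B=\eta_B(z)=\sum_Ih_I\int\dot h_I\,dq\in\mathcal H_B,$$

where $I$ runs over the $2^n$ parts of $B$. This is a continuous linear function of $z$. Since the $\dot h_I$ are orthonormal, the $\eta_B$ are independent standard Gaussian vectors under $\mu$. Any finite family of them is independent of the remainder $z-\sum\eta_B$.

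**Proposition 7.** *Let $G_k$ be the set of $z\in X$ for which there are $\mathcal F$ and $e_B$ as in Proposition 5, with $f$ in place of $\psi$. Then $\mu(G_k)\to0$.*

*Proof.* The set $G_k$ is closed, because $f$ is continuous and the choices of $\mathcal F$ and $e_B$ range over a compact set.

Fix $\rho>0$ and $0<\tau<1$. For the intervals $B$ of length $\varepsilon$, let $\eta_B'$ be independent standard Gaussian vectors in $\mathcal H_B$, also independent of $z$. Let $\iota_B$ be the indicator of the event $|\eta_B|_{\mathcal H}^2+|\eta'_B|_{\mathcal H}^2\le2\rho^2$. Put

$$\zeta=\sum_B\iota_B\eta_B,\qquad\zeta'=\sum_B\iota_B\eta_B'.$$

By (3.1), both functions have supremum norm at most $2\rho\sqrt\varepsilon$.

Rotate each pair $(\eta_B,\eta'_B)$ through the angle $\pm\tau$ when $\iota_B=1$, and leave it fixed otherwise. This preserves the joint distribution. Therefore each of the two points

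$$z-(1-\cos\tau)\zeta\pm(\sin\tau)\zeta'$$

has distribution $\mu$. Since $f$ has Lipschitz constant $R$, we conclude that

$$\mathbf E\,\Delta f(z;\zeta'\sin\tau)\le2R\rho(1-\cos\tau)\sqrt\varepsilon\le R\rho\tau^2\sqrt\varepsilon.\tag{4.1}$$

Let $p(\rho)$ be the probability that $|\eta_B|_{\mathcal H}>\rho$. For a unit vector $e_B$, let $c(\rho)>0$ be the expectation of $|(e_B,\eta_B')|1_{\{|\eta'_B|_{\mathcal H}\le\rho\}}$. Neither number depends on $B$ or $e_B$.

Take $k$ so large that $2\rho\sqrt\varepsilon\le1/N$. For fixed $z\in G_k$, inequality (3.6) shows that the mean of $\Delta f(z;\zeta'\sin\tau)$ over the $\eta'_B$ is at least

$$N^{-1}\varepsilon^{3/2}c(\rho)\sin\tau\,\Big(\frac{2^k}N-\#\{B:|\eta_B|_{\mathcal H}>\rho\}\Big)-N\varepsilon.$$

For other $z$ the mean is nonnegative, by convexity. Integrate over $z$, compare with (4.1), and divide by $\sqrt\varepsilon$. This gives

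$$N^{-1}c(\rho)\sin\tau\,\Big(\frac{\mu(G_k)}N-p(\rho)\Big)\le R\rho\tau^2+N\sqrt\varepsilon.\tag{4.2}$$

Letting $k\to\infty$ and then $\tau\to0$, we get $\limsup\mu(G_k)\le Np(\rho)$. Finally, let $\rho\to\infty$. ∎

*Proof of Theorem 1.* Let $z$ be oscillatory. Choose $R$ as in (2.2). Then choose $N$ in Proposition 5 so large that $\psi=\psi_R$ within distance $1/N$ of $z$ in $X$. For this pair $(R,N)$, the point $z$ belongs to $G_k$ for all large $k$. By Proposition 7, the oscillatory points lie in a countable union of null sets.

By Proposition 3, almost every $z$ lies either outside $\operatorname{cl}D$ or in $\operatorname{int}D$. In the first case $\psi(z)=+\infty$, by (R3). In the second case $\Phi_z$ is coercive, by (R1) and (R3). Proposition 2 completes the proof. ∎

*Proof of the corollary to Theorem 1.* After exchanging the two dual problems, we must prove the assertion for $\varphi_{m,M}$ under (C₀). By Proposition 3, only points $z\in\operatorname{int}D$ need be considered. If $\varphi_{m,M}$ is finite at one of them, then (F) holds and $\varphi_{m,M}=\psi$ on $\operatorname{int}D$. By Theorem 1, we may suppose $\Phi_z$ is coercive and well posed, with optimal arc $\bar x$.

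The remaining step is standard [3]. For $z'\ne z$ near $z$, choose an arc $x'$ minimizing $\Phi_{z'}$ to within $\|z'-z\|^2$. These arcs are bounded, so $\Phi_z(x')\to\inf\Phi_z$ as $z'\to z$. Hence $\|x'-\bar x\|\to0$, and

$$0\le\psi(z')-\psi(z)-\langle z'-z,\bar x\rangle\le\|z'-z\|\,\|x'-\bar x\|+\|z'-z\|^2=o(\|z'-z\|).\qquad∎$$

To reach the exact condition (1.3), we must exploit the rare large values of the $\eta_B$. For $\varepsilon/2\le r\le\varepsilon$, the ratio $\omega(r)^2/r$ lies between $a_k^2/4$ and $2a_k^2$. Thus condition (a) of Theorem 2 is equivalent to

$$\sum_k\exp(-\lambda a_k^2)=+\infty\quad\text{for every }\lambda>0.\tag{4.3}$$

**Proposition 8.** *Assume* (4.3). *Let $\Gamma_k(t)$ be the closed set of $z\in X$ satisfying* (3.8) *with $f$ in place of $\psi$. For almost every $t$, the set of $z$ belonging to $\Gamma_k(t)$ for all large $k$ is null.*

*Proof.* Write $B=B_k(t)$, and consider the convex function

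$$g(\eta)=\varepsilon^{-3/2}f(z-\eta_B+\eta),\qquad\eta\in\mathcal H_B.$$

It depends on $z$ only through $z-\eta_B$. Let $Q_k(t,z)$ be the largest norm of a subgradient of $g$ at $\eta_B$. This is a Borel function of $(t,z)$.

If $f$ has the Gâteaux derivative $x\in A^1_n$ at $z$, then (3.1) gives

$$Q_k(t,z)\le\varepsilon^{-1}\int_B|\dot x(s)-\dot x(t)|\,ds.$$

By the theorems of Lebesgue and Fubini, almost every $t$ therefore has the property that

$$Q_k(t,z)\to0\quad\text{for almost every }z.\tag{4.4}$$

Fix such a $t$, and suppose that the assertion fails there. Then for some $\delta>0$ we have $\mu(\Gamma_k(t))\ge2\delta$ for all large $k$. Choose $\rho$ with $\mu\{|\eta_B|_{\mathcal H}>\rho\}\le\delta$, and put $\rho_k=\rho+Na_k$.

Let $F_k$ be the set of $z$ for which $g$ has a subgradient $\xi$ with $|\xi|_{\mathcal H}\ge1/N$ at some point $\eta_0$ with $|\eta_0|_{\mathcal H}\le\rho_k$. This set is closed and is determined by $z-\eta_B$.

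If $z\in\Gamma_k(t)$, there is an $\eta$ of norm $Na_k$ such that $g(\eta_B+\eta)-g(\eta_B)\ge a_k$. Every subgradient of $g$ at $\eta_B+\eta$ then has norm at least $1/N$. If also $|\eta_B|_{\mathcal H}\le\rho$, it follows that $z\in F_k$. Hence $\mu(F_k)\ge\delta$.

Take $z\in F_k$, with corresponding $\xi$ and $\eta_0$. Let $\eta$ satisfy

$$|\eta|_{\mathcal H}\ge4\rho_k,\qquad(\xi,\eta)\ge\tfrac12|\xi|_{\mathcal H}|\eta|_{\mathcal H}.\tag{4.5}$$

For every subgradient $\xi'$ of $g$ at $\eta$, monotonicity gives

$$\tfrac54|\xi'|_{\mathcal H}|\eta|_{\mathcal H}\ge(\xi',\eta-\eta_0)\ge(\xi,\eta-\eta_0)\ge\tfrac14|\xi|_{\mathcal H}|\eta|_{\mathcal H}.$$

Thus $|\xi'|_{\mathcal H}\ge1/(5N)$.

Define

$$T_k=\{|\eta_B|_{\mathcal H}\ge4\rho_k\},\qquad p_k=\mu(T_k),\qquad E_k=T_k\cap\{Q_k\ge1/(5N)\}.$$

By rotational invariance, the set (4.5) has Gaussian measure $cp_k$, where $c>0$ depends only on $n$. Since $\eta_B$ is independent of $z-\eta_B$, Fubini's theorem yields $\mu(E_k)\ge c\delta p_k$ for all large $k$. The events $T_k$ are independent, so $\mu(E_j\cap E_k)\le p_jp_k$ for $j\ne k$. The Gaussian tail estimate gives

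$$p_k\ge c'\exp(-16\rho_k^2)\ge c''\exp(-32N^2a_k^2),$$

and hence $\sum p_k=\infty$ by (4.3).

The Kochen–Stone lemma [11] states that, if $\sum\mu(E_k)=\infty$, then

$$\mu(\limsup E_k)\ge\limsup_{i\to\infty}\frac{\big(\sum_{k\le i}\mu(E_k)\big)^2}{\sum_{j,k\le i}\mu(E_j\cap E_k)}.$$

The right side is at least $(c\delta)^2>0$. This contradicts (4.4). ∎

*Proof that* (a) *implies* (b) *in Theorem 2.* Apply Proposition 8 to all pairs $(R,N)$, and use Fubini's theorem. For almost every $z$, the set of $t$ such that $z\in\Gamma_k(t)$ for some $(R,N)$ and all large $k$ has measure zero.

Such a $z$ cannot be oscillatory. Indeed, the functions $\eta$ in (3.8) satisfy $\|\eta\|_\infty\le N\omega(\varepsilon)\to0$. By (2.2), Proposition 6 would therefore hold with some $\psi_R$ in place of $\psi$, giving a set of such $t$ of positive measure. Proposition 2 now proves (b). ∎

## 5. Nonexistence of optimal arcs and further examples

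Statement (b) of Theorem 2 plainly implies (c). The remaining assertions rest on a deterministic result. Its proof uses a truncation like those which establish nondegeneracy in free boundary problems, as in [2].

**Proposition 9.** *Let $\alpha=\min\{2^{-18},1/\omega(8)\}$, and let $q$ be a continuous real function. Suppose that the set of $t_0$ satisfying*

$$|q(t)-q(t_0)|\le\alpha\,\omega(|t-t_0|)\quad\text{for all }t\in[0,1]\tag{5.1}$$

*has positive measure. Then*

$$\int_0^1\big[(\dot x^2-1)^2+\omega(|x|)-q\dot x\big]\,dt\tag{5.2}$$

*has no minimum among the arcs with $x(0)=x(1)=0$.*

*Proof.* Let $W(v)=(\max\{v^2-1,0\})^2$, and let $\Psi$ be the functional (5.2) with $W(\dot x)$ as its first term. We shall use the inequalities

$$|v|\le2+\tfrac14W(v),\qquad v^2\le4+W(v).\tag{5.3}$$

The two functionals have the same infimum. To see this, replace the derivative of an arc, where its absolute value is less than $1$, by values $\pm1$, preserving its integral on each interval of a fine division.

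Consequently a minimizer $x$ of (5.2) also minimizes $\Psi$, and it satisfies $|\dot x|\ge1$ almost everywhere. We shall prove that $x(t_0)=0$ whenever (5.1) holds. Since $\dot x=0$ almost everywhere on the zero set of $x$, this will be a contradiction.

Fix such a $t_0$, and put $U_r=\{t\in[0,1]:|t-t_0|\le r\}$. We claim that

$$|x|\le r/4\quad\text{on }U_r\tag{5.4}$$

for $r=8,4,2,1,\dots$.

The inequality $\Psi(x)\le\Psi(0)$, together with (5.1) and (5.3), gives

$$\int W(\dot x)\le\int|\dot x|\le2+\tfrac14\int W(\dot x).$$

Thus $\int|\dot x|\le8/3$ and $|x|\le4/3$. This proves (5.4) for $r=8$.

Assume (5.4) for some $r\le8$. Put $\phi(t)=\max\{|t-t_0|-3r/4,0\}$. Let $y$ be the truncation of $x$ to $[-\phi,\phi]$ on $U_r$, and let $y=x$ elsewhere. By (5.4), $y$ is an admissible arc. It satisfies $|y|\le|x|$ and vanishes on $U_{3r/4}$. On the set $S=\{y\ne x\}$ one has $|\dot y|\le1$.

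Since $\Psi(x)\le\Psi(y)$ and $\int_S(\dot x-\dot y)=0$,

$$\int_SW(\dot x)+\int_{U_{3r/4}}\omega(|x|)\le\int_S(q-q(t_0))(\dot x-\dot y)\le\alpha\omega(r)\int_S\big(3+\tfrac14W(\dot x)\big).$$

As $\alpha\omega(r)\le1$ and $|S|\le2r$, it follows that

$$\tfrac34\int_SW(\dot x)+\int_{U_{3r/4}}\omega(|x|)\le6\alpha r\omega(r)\le6r.\tag{5.5}$$

The derivative $\dot x$ vanishes almost everywhere on $U_{3r/4}\setminus S$. Hence (5.3) and (5.5) give $\int_{U_{3r/4}}\dot x^2\le14r$.

Suppose $|x(t_1)|>r/8$ at some $t_1\in U_{r/2}$. By the Schwarz inequality, $|x(t)|\ge r/16$ for all $t\in[0,1]$ with $|t-t_1|\le2^{-12}r$. That whole interval lies in $(0,1)$, since $x$ vanishes at $0$ and $1$. Therefore

$$\int_{U_{3r/4}}\omega(|x|)\ge2^{-11}r\,\omega(r/16)\ge2^{-15}r\,\omega(r).$$

This contradicts (5.5), because $6\alpha<2^{-15}$. Thus (5.4) holds for $r/2$. The claim follows by induction, and it gives $x(t_0)=0$. ∎

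*Completion of the proof of Theorem 2.* Suppose (a) fails, so that $\sum\exp(-\lambda a_k^2)<\infty$ for some $\lambda$. For scalar Brownian motion and fixed $t_0$, the maximal inequality gives

$$\mu\Big\{\max_{|t-t_0|\le\varepsilon}|q(t)-q(t_0)|>\sqrt{2\lambda}\,\omega(\varepsilon)\Big\}\le4\exp(-\lambda a_k^2).$$

By the Borel–Cantelli lemma and the inequality $\omega(2r)\le2\omega(r)$, the number

$$\sup_{t\ne t_0}\frac{|q(t)-q(t_0)|}{\omega(|t-t_0|)}$$

is almost surely finite. By Fubini's theorem, almost surely it is finite for almost every $t_0$. The probability that $q/K$ satisfies the hypothesis of Proposition 9 therefore increases to $1$ as $K\to\infty$. This proves the assertion about (1.4).

Problem (1.4) satisfies the standing conditions, and every $\Phi_z$ is coercive. It satisfies (H$_\omega$) because $\omega$ is subadditive. Thus (c) fails for $n=1$. For $n>1$, use (1.4) in the first coordinate, add $v_2^2+\dots+v_n^2$, and fix all endpoints at zero. ∎

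We close with three remarks on the hypotheses of Theorem 1. In the examples $n=1$, and $s_j(t)$ denotes the distance from $t$ to $2^{-j}\mathbb Z$, for $j\ge1$. These arcs tend to zero weakly and have norm $1$.

**Remark 1.** The theorem fails for general convex functionals with weakly compact level sets. Let $\Phi$ be the closed convex hull of the function which equals $K2^{-j/2}$ at $s_j$ and $+\infty$ elsewhere. Its domain is weakly relatively compact. The variable $\langle z,s_j\rangle=-\int s_j\,dq$ has mean zero and variance at most $4^{-j}$.

By Chebyshev's inequality, with probability at least $1-K^{-2}$ one has $\langle z,s_j\rangle\le K2^{-j/2}$ for every $j$. On that event $\inf\Phi_z=0$, and $(s_j)$ is a minimizing sequence which does not converge in norm.

**Remark 2.** The perturbation must be rough. Take zero endpoints, and let $L=K|x|$ for $|v|\le1$ and $L=+\infty$ otherwise. Both (C₀) and (D₀) hold. If $q$ has Lipschitz constant at most $K$, then

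$$\Phi_z(x)=\int(K|x|+\dot qx)\,dt\ge0$$

for every feasible arc, and $(s_j)$ is again minimizing. So Theorem 1 is false for every measure that gives positive mass to the Lipschitz functions.

**Remark 3.** Condition (C₀) cannot be omitted. Let $L$ be the indicator of $\{v\ge0\}$, and require $x(0)=0$ and $x(1)=1$. Then $\inf\Phi_z=-\max q$. The infimum is attained only if $q$ equals its maximum on a set of positive measure, and this has probability zero.
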